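# q-Learning in Exponential Coordinates: Polynomial Regret from Realizability Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convergence of continuous-time q-learning, introduced by Jia and Zhou (2023), along a single trajectory of an unknown system. We merge the value function $J$ and the q-function into $Z=\exp\{(J+\tau q)/(\gamma\tau)\}$. Here $\gamma$ is the temperature and $\tau$ is the time an action needs to become visible through the noise. In this coordinate, the submartingale form of the q-learning condition is convex.

If the optimal $Z$ lies in a known $d$-dimensional linear space, then an online q-learning algorithm has regret $\tilde O\big(\sqrt{dT(1+B/(\gamma\tau))}\big)$, where $B$ bounds the span of the value functions. No Bellman completeness, coverage, mixing, resets or model class is needed. We prove a matching lower bound. Under drift control, $\tau$ stays positive as the time step vanishes. For controlled or degenerate volatility we pass to the max-plus limit $\tau=0$ and obtain regret $\tilde O(d^{3/2}\sqrt T)$, again uniformly in the time step.

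In discrete time, these results show that a linear $e^{Q^*/\gamma}$ or a max-plus linear $Q^*$ suffices for polynomial regret. A linear $Q^*$ is known not to suffice.

## 1. Introduction

Wang, Zariphopoulou and Zhou (2020) cast reinforcement learning (RL) for diffusions as an entropy-regularized control problem, and Jia and Zhou (2023) built a model-free learning theory on this formulation. Their central result identifies the value function $J$ and the advantage rate $q$ through one martingale condition. Testing that condition along observed paths gives the q-learning algorithms. Jia and Zhou left the convergence rates of these algorithms open, naming continuous states and nonlinear approximators as the obstacles.

Several convergence results are now available.

- Tang and Zhou (2024) treat drift control under stability hypotheses on the stochastic approximation dynamics.
- Mou (2026) proves oracle inequalities for discounted off-policy learning, with convex function classes and uncontrolled, uniformly elliptic volatility.
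- Ma, Wang, Zhang and Zhou (2026) obtain convergent schemes when the volatility is known.
- Blanchet, Hao and Xu (2026) obtain logarithmic regret, uniformly in the time step, for an episodic algorithm that estimates a parametric model.

None of these covers an agent who has one trajectory, no guarantee of coverage or mixing, and only an approximator for $(J,q)$.

The theory of Markov decision processes (MDPs) suggests that such an agent should fail. Even when the optimal Q-function is linear in known features, learning can take exponentially many samples (Weisz, Amortila and Szepesvári, 2021). Positive results, including those with regularization (Zhao et al., 2025), usually require the function class to be closed under the Bellman operator. Known exceptions include deterministic systems (Wen and Van Roy, 2017) and aggregated states (Dong, Van Roy and Zhou, 2019). Another is joint linearity of the optimal Q-function and value function (Du et al., 2021), which is computationally hard (Kane et al., 2022).

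This leaves three questions. Is there a flexible family of approximators for which the martingale condition alone leads to efficient learning? What is the best possible regret, and how does it depend on the temperature, the noise and the time step? What can be done when actions affect the volatility?

We answer them as follows. First, the function that should be linear in the parameters is
$$Z=\exp\{(J+\tau q)/(\gamma\tau)\}.$$
For such approximators, a mirror-descent version of on-policy q-learning has $\sqrt T$ regret with polynomial dependence on all other quantities (Theorem 7). The approximator need not be exact: the algorithm competes with any value that some member of the class certifies through a submartingale condition. Second, this regret is minimax optimal up to logarithms (Theorem 8). Third, a max-plus version of the approximator gives $\sqrt T$ regret without any condition on the noise (Theorem 9). To our knowledge these results are new for MDPs as well.

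Several ingredients have precedents. Exponentiating the value function linearizes problems in which the control cost is matched to the noise (Kappen, 2005; Todorov, 2009). We require no such matching and obtain convexity in place of linearity. Dupuis and Wang (2007) smooth piecewise subsolutions by exponential weighting, and O'Donoghue (2021) relates log-sum-exp values to optimism. Zhu (2026) uses the single function $J+q/\beta$ in problems with discount rate $\beta$. Barrier mirror descent in online learning is due to Abernethy, Hazan and Rakhlin (2008), and max-plus approximation of value functions to Fleming and McEneaney (2000). The elimination step in Section 5 is akin to the balanced-point method of Chen, Li and Yannakakis (2024).

Section 2 sets up the problem, and Section 3 establishes the convexity. Section 4 gives the main algorithm and the minimax regret. Section 5 treats controlled volatility, and Section 6 concludes. Appendix A states the consequences for MDPs, and Appendix B contains the proofs.

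## 2. Problem Formulation and Preliminaries

State and action spaces $\mathcal X,\mathcal A$ are standard Borel. Policies are densities with respect to a fixed probability measure $\mu$ on $\mathcal A$. We write $\operatorname{osc}f=\sup f-\inf f$, and $\mathrm{KL}$ for relative entropy.

### 2.1 Exploratory formulation of ergodic tasks

Our main example is the diffusion
$$dX_t=b(X_t,a_t)\,dt+\sigma(X_t,a_t)\,dW_t \tag{1}$$
with reward rate $r(x,a)$. The functions $b,\sigma,r$ are unknown, bounded, and Lipschitz in $x$ uniformly in $a$. Let $\mathcal L^a$ be the generator under action $a$. At temperature $\gamma>0$, the exploratory HJB equation for the optimal long-run value $V^*$, value function $J^*$ and q-function $q^*$ reads
$$q^*=\mathcal L^aJ^*+r-V^*,\qquad \int e^{q^*(x,a)/\gamma}\mu(da)=1. \tag{2}$$
The optimal policy is $e^{q^*/\gamma}$; see Jia and Zhou (2023, Section 6).

### 2.2 Learning protocol and regret

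As in the erratum to Jia and Zhou (2023), actions are sampled on a grid. Its mesh is $\Delta\in(0,1]$. At step $k$ the agent knows the history $\mathcal H_k$, which includes the current state $X_k$. She chooses a density $\pi_k$, draws $a_k$ from it, and observes a bounded reward $\rho_k$ and the next state $X_{k+1}$. In (1), she holds $a_k$ for time $\Delta$, and $\rho_k$ is the integral of $r$ over that interval.

In general we let the law of $(\rho_k,X_{k+1})$ depend on $(\mathcal H_k,a_k)$ arbitrarily. MDPs are included by taking $\Delta=1$. We write $\mathbb E_k^\pi$ for the expectation given $\mathcal H_k$ when $a_k\sim\pi$, and $\pi P_k$ for the resulting law of $X_{k+1}$.

For a multiple $t$ of $\Delta$, the regret against a value $v$ is
$$\mathrm{Reg}_t(v)=\sum_{k<t/\Delta}\big[v\Delta-\rho_k+\gamma\Delta\log\pi_k(a_k)\big].$$
The horizon $T\ge2$ is a multiple of $\Delta$ and is measured in physical time. The agent cannot reset the system.

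### 2.3 A preliminary result on actions and noise

**Definition 1.** A number $\tau>0$ is a *time scale* of the environment if, for every history and all densities $\pi,\pi'$,
$$\tau\,\mathrm{KL}(\pi'P_k\,\|\,\pi P_k)\le\Delta\,\mathrm{KL}(\pi'\|\pi).$$

**Lemma 2.** *Every environment has time scale $\Delta$. In (1), suppose that $\sigma$ does not depend on $a$ and that $b(x,a')-b(x,a)=\sigma(x)\eta(x,a,a')$ with $|\eta|\le2K$. Then $\max\{\Delta,K^{-2}\}$ is a time scale.*

The matrix $\sigma$ may be singular. From now on we fix a known time scale $\tau$ and put
$$\lambda=\gamma\tau .$$

## 3. q-Function in Exponential Coordinates: The Theory

### 3.1 A Q-function that does not collapse

Let $Z:\mathcal X\times\mathcal A\to(0,\infty)$ be measurable with $\log Z$ bounded. Define
$$\bar Z(x)=\int Z(x,a)\mu(da),\qquad J^Z=\lambda\log\bar Z,\qquad \pi^Z=Z/\bar Z,\qquad q^Z=\gamma\log\pi^Z .$$
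The normalization in (2) then holds automatically. Conversely, every bounded normalized pair $(J,q)$ arises from $Z=\exp\{(J+\tau q)/\lambda\}$.

The conventional Q-function is approximately $J+\Delta q$, and it loses its dependence on the action as $\Delta\to0$. Under the drift condition of Lemma 2, $J+\tau q$ does not.

### 3.2 Submartingale certificates

The temporal difference of $Z$ is
$$\delta_k^Z=\rho_k+J^Z(X_{k+1})-J^Z(X_k)-q^Z(X_k,a_k)\Delta .$$

**Definition 3.** The *local value* of $Z$ is $v_k(Z)=\mathbb E_k^{\pi^Z}[\delta^Z_k]/\Delta$. We say that $Z$ *certifies* $v$ if $v_k(Z)\ge v$ for every $k$ and every history.

Thus $Z$ certifies $v$ when the sampled q-learning process, with long-run value $v$, is a submartingale under $\pi^Z$. That policy then earns at least $v$ per unit time in the long run. The optimal pair is a certificate in the following sense.

**Proposition 4.**

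(i) *Suppose (2) holds, $J^*\in C^2$ is bounded with bounded gradient, and $q^*$ is bounded and uniformly Lipschitz in $x$. Then $Z^*=\exp\{(J^*+\tau q^*)/\lambda\}$ certifies $V^*-C\sqrt\Delta$. The constant $C$ depends only on that Lipschitz constant and the bounds on $b,\sigma$.*

(ii) *Suppose $Z$ solves the soft Bellman equation of the sampled problem, $\mathbb E[\delta_k^Z\mid\mathcal H_k,a_k]=V\Delta$. Then $Z$ certifies $V$, and every learner satisfies*
$$\mathbb E\,\mathrm{Reg}_T(V)=\gamma\Delta\sum_{k<T/\Delta}\mathbb E\,\mathrm{KL}\big(\pi_k\,\|\,\pi^Z(\cdot|X_k)\big)+\mathbb E\big[J^Z(X_{T/\Delta})-J^Z(X_0)\big]. \tag{3}$$

In case (ii), $V$ is the optimal value of the sampled problem, and regret measures how fast the policies converge. The next theorem is the basis of our main algorithm.

**Theorem 5.** *For any two functions $Z,Z^\circ$ as in Section 3.1, put $u=\bar Z^\circ/\bar Z$. Then*
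$$\mathbb E_k^{\pi^Z}\Big[\frac{Z^\circ}{Z}(X_k,a_k)\,\delta_k^Z\Big]\ \ge\ u(X_k)\,v_k(Z^\circ)\Delta-\lambda\,\mathbb E_k^{\pi^Z}\big[u(X_{k+1})-u(X_k)\big]. \tag{4}$$

The data in (4) come from the agent's own policy, the left side is linear in the unknown $Z^\circ$, and the last term telescopes. So if $\pi^Z$ earns less than $v$, its trajectory gives a linear inequality separating $Z$ from every certificate of $v$. The agent need not visit the states that $\pi^{Z^\circ}$ visits. In the proof, the entropy term pays for the change of measure between the two policies.

**Corollary 6.** *If $Z=Z_1+\dots+Z_d$, then*
$$v_k(Z)\ge\sum_i\frac{\bar Z_i(X_k)}{\bar Z(X_k)}\,v_k(Z_i).$$
*In particular, the certificates of a given value form a convex cone.*

## 4. q-Learning Algorithms When $Z$ Is Linear in the Parameters

### 4.1 Function approximators

Let $\phi:\mathcal X\times\mathcal A\to\mathbb R^d$ be known features and let $Z^\theta=\theta\cdot\phi$. We abbreviate $J^{Z^\theta}$ to $J^\theta$, and similarly for $q,\pi,\delta$. The normalizing constant is $\theta\cdot\bar\phi(x)$, where $\bar\phi=\int\phi\,d\mu$. Both $J^\theta$ and $q^\theta$ are nonlinear in $\theta$.

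**Assumption 1.** The set $\Theta\subset\mathbb R^d$ is a closed, convex, pointed cone with nonempty interior. There are known constants $B$ and $G\ge\max\{B,\lambda\}$ such that every nonzero $\theta\in\Theta$ has $Z^\theta>0$, $\log Z^\theta$ bounded, and

1. $\operatorname{osc}J^\theta\le B$;
2. $|\delta_k^\theta|\le G$ and $\mathbb E[(\delta^\theta_k)^2\mid\mathcal H_k,a_k]\le G^2\Delta$;
3. $\mathbb E[\delta^\theta_k\mid\mathcal H_k,a_k]\ge-G\Delta$.

These are bounds on size only, and they can be arranged in any linear space.

**Example 1 (arbitrary linear spaces).** For (1), call $Z$ *regular* if $\operatorname{osc}J^Z\le B$, $|q^Z|\le L$, $J^Z$ is $L$-Lipschitz, and $J^Z+L|x|^2/2$ is convex. The first three conditions are homogeneous linear inequalities in $Z$. The last is preserved under sums, because a log-sum-exp of convex functions is convex.

Hence the regular elements of any $d$-dimensional space of functions, together with $0$, form a closed, convex, pointed cone. We take it as $\Theta$, restricting to its span. Since $|\mathbb E[X_{k+1}-X_k]|$ and $\mathbb E|X_{k+1}-X_k|^2$ are conditionally $O(\Delta)$, Assumption 1 holds with $G$ depending only on $B,L,\lambda$ and the bounds on $b,\sigma,r$. The features may have either sign.

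**Example 2 (mixtures).** Given regular candidates $(J_i,\pi_i)$, $i\le d$, take $\phi_i=e^{J_i/\lambda}\pi_i$ and $\Theta=\mathbb R_+^d$. Then $J^\theta=\lambda\log\sum_i\theta_ie^{J_i/\lambda}$, and $\pi^\theta$ mixes the $\pi_i$ with state-dependent weights. By Corollary 6, a candidate only needs to be good where its weight is large.

### 4.2 q-Learning algorithms

Let $\Lambda$ be a logarithmically homogeneous self-concordant barrier with parameter $d$ for the dual cone $\Theta^*$. Every such cone has one (Hildebrand, 2014). Put $\theta(y)=-\nabla\Lambda(y)$. The first algorithm aims at a given target value.

**Algorithm 1 (q-learning with target $v$ and learning rate $\alpha$).** Set $y_0=\bar\phi(X_0)$ and $\theta_{-1}=\theta(y_0)$. For $k=0,1,\dots$:

1. Set $\theta_k=\theta(y_k)$, draw $a_k\sim\pi^{\theta_k}(\cdot|X_k)$, and observe $\rho_k,X_{k+1}$.
2. Compute
$$e_k=\delta_k^{\theta_k}-v\Delta+c_k,\qquad c_k=\lambda\Big(\frac{\bar Z^{\theta_k}(X_k)}{\bar Z^{\theta_{k-1}}(X_k)}-1\Big).$$
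3. Update $y_{k+1}=y_k-\alpha e_k\,\phi(X_k,a_k)/Z^{\theta_k}(X_k,a_k)$.

The test function here is
$$\phi/Z^\theta=(\partial_\theta J^\theta+\tau\,\partial_\theta q^\theta)/\lambda .$$
It combines the two test functions proposed by Jia and Zhou, with relative weight $\tau$. The small term $c_k$ accounts for the latest parameter change. In Example 2, with $\Lambda(y)=-\sum_i\log y_i$, the update is
$$\theta_{k+1,i}=\frac{\theta_{k,i}}{1-\alpha e_k\,\theta_{k,i}\phi_i(X_k,a_k)/Z^{\theta_k}(X_k,a_k)} .$$
It costs $O(d)$ operations. For a general cone, each step needs one barrier gradient and one draw from the policy.

The second algorithm finds the target.

**Algorithm 2 (target search).** The inputs are a base learner and a number $D\ge1$, rounded up to a multiple of $\Delta$. Set $U=G$ and $j=0$. Repeat until time $T$:

1. Put $S=4^jD$, $v=\max\{U-20G\,2^{-j},-G\}$ and $\alpha=2^{-j}/(16G)$. Initialize the base learner afresh at the current state, and run it for a block of length at most $S$.
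2. If the regret against $v$ within the block exceeds $20G\sqrt{DS}$, end the block at once and set $U\leftarrow v$, $j\leftarrow\max\{j-1,0\}$. If this never happens, set $j\leftarrow j+1$ at the end of the block.

### 4.3 Minimax regret

**Theorem 7.** *Let Assumption 1 hold and let $\varepsilon\in(0,1)$. Run Algorithm 2 with base learner Algorithm 1 and*
$$D=d\Big(\frac{2B}{\gamma\tau}+\log\frac{30T^2}{\varepsilon}\Big).$$
*If some $Z^{\theta^\circ}$, $\theta^\circ\in\Theta\setminus\{0\}$, certifies $v^\circ\in[-G,G]$, then with probability at least $1-\varepsilon$,*
$$\mathrm{Reg}_T(v^\circ)\le CG\big(\sqrt{DT}+D\big). \tag{5}$$
*The constant $C$ is absolute. The algorithm knows neither $\theta^\circ$ nor $v^\circ$.*

Under the drift condition of Lemma 2, the leading term is at most $\tilde O\big(G\sqrt{dT(1+K^2B/\gamma)}\big)$ for every $\Delta$. If the class contains the optimal $Z$ of the sampled problem, this bounds the regret against the optimal value. If it contains the continuous-time $Z^*$, the regret against $V^*$ has the additional discretization term $O(T\sqrt\Delta)$.

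Every factor in the leading term is necessary.

**Theorem 8.** *There is an absolute constant $c>0$ with the following property. Fix $d\ge3$, $\Delta\in(0,1]$, $K\in(0,\infty]$ and $\tau=\max\{\Delta,K^{-2}\}$, and let $3\gamma\tau\le B\le G/4$. For all sufficiently large $T$, there are a class of dimension at most $d$ and finitely many Markov environments such that:*

- *the actions are $\pm1$, and the only controlled coordinate follows $dx=a\,dt+K^{-1}dW$;*
- *in each environment, $\tau$ is a time scale, Assumption 1 holds, and the class contains a solution of the soft Bellman equation with value $V=0$;*
- *every learner, in at least one of the environments, has*
$$\mathbb E\,\mathrm{Reg}_T(0)\ge c\,G\sqrt{\frac{dBT}{\gamma\tau}}.$$

The minimax regret therefore grows as the grid is refined until $\Delta$ reaches $K^{-2}$, and then stops growing. Without noise, it grows like $\Delta^{-1/2}$.

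## 5. q-Learning Algorithms When Volatility Is Controlled

When $\sigma$ depends on the action, Lemma 2 only supplies $\tau=\Delta$. Theorem 8 shows that general linear spaces admit no bound uniform in $\Delta$ unless the noise is restricted. Mixtures behave better, as we now show for the limit $\lambda\downarrow0$ of Example 2.

Given candidates $(J_i,\pi_i)$ with $q_i=\gamma\log\pi_i$, and shifts $\vartheta\in\mathbb R^d$, put
$$J^\vartheta=\max_i(\vartheta_i+J_i),\qquad \delta_k^{\vartheta,i}=\rho_k+J^\vartheta(X_{k+1})-J^\vartheta(X_k)-q_i(X_k,a_k)\Delta .$$
An index is *active* at $x$ if it attains the maximum there. We say that $\vartheta$ certifies $v$ if $\mathbb E_k^{\pi_i}[\delta_k^{\vartheta,i}]\ge v\Delta$ for every history and every $i$ active at $X_k$. In this section $\gamma=0$ is allowed. In that case the $\pi_i$ are arbitrary kernels and the entropy terms are dropped.

**Assumption 2.** Each $J_i$ has $\operatorname{osc}J_i\le B\le G$, and each $\delta_k^{\vartheta,i}$ satisfies the two bounds in Assumption 1(2).

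**Algorithm 3 (max-plus q-learning).** The inputs are a target $v$, a rate $\alpha$, a finite set $\mathcal S\subset\mathbb R^d$ and a number $\iota$. Start with $\mathcal S'=\mathcal S$ and repeat the following round.

1. Choose $\vartheta$ minimizing
$$F(\vartheta)=\frac1{|\mathcal S'|}\sum_{\vartheta'\in\mathcal S'}\max_j(\vartheta'_j-\vartheta_j)+\frac1d\sum_j\vartheta_j ,$$
and set $Y_1=\dots=Y_d=0$.
2. At each step, take the smallest active index $i$, draw $a_k\sim\pi_i(\cdot|X_k)$, and add $\delta_k^{\vartheta,i}-v\Delta+4\alpha G^2\Delta$ to $Y_i$.
3. As soon as some $Y_i<-\iota/\alpha$, end the round and delete from $\mathcal S'$ the *$i$th sector*
$$\{\vartheta':\vartheta'_i-\vartheta_i=\max_j(\vartheta'_j-\vartheta_j)\}.$$
If $\mathcal S'$ becomes empty, restore it to $\mathcal S$.

**Theorem 9.** *Let Assumption 2 hold and let $\varepsilon\in(0,1)$. Put $R=1+d\log|\mathcal S|$, $\iota=\log(6dRT/\varepsilon)$ and $D=dR\iota$. Run Algorithm 2 with base learner Algorithm 3. If some $\vartheta^\circ\in\mathcal S$ certifies $v^\circ\in[-G,G]$, then (5) holds with probability at least $1-\varepsilon$.*

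For $0<\zeta<B$, normalize $\inf J_i=0$ and use the grid $\mathcal S_\zeta=(\zeta\mathbb Z\cap[-2B,0])^d$. Then $D=\tilde O(d^3)$, where the hidden logarithms involve $B/\zeta,d,T,\varepsilon$ but not $\Delta$ or $\gamma$.

**Corollary 10.** *Consider (1), with possibly controlled and degenerate $\sigma$. Let $J_i\in C_b^3$ and let the $q_i$ be bounded. Suppose that for some $\vartheta\in\mathbb R^d$,*
$$\int(\mathcal L^aJ_i+r-q_i)(x,a)\,\pi_i(da|x)\ge v\quad\text{whenever}\quad\vartheta_i+J_i(x)\ge J^\vartheta(x)-\zeta .$$
*Then, with $\mathcal S=\mathcal S_\zeta$ and probability at least $1-\varepsilon$,*
$$\mathrm{Reg}_T(v)\le\tilde O\big(G(d^{3/2}\sqrt T+d^3)\big)+C'T\sqrt\Delta .$$
*Here $G$ and $C'$ depend only on the bounds and Lipschitz constants of the coefficients and the candidates.*

Each candidate has to satisfy the HJB inequality only on its own region, and the agent knows neither the regions nor the shifts. Unlike Algorithm 1, Algorithm 3 takes time exponential in $d$ when run on this grid.

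## 6. Conclusion

Jia and Zhou argued that an agent should learn the q-function and need not learn the model. Our results make this quantitative for an agent with a single trajectory. If the approximator is linear in $\exp\{(J+\tau q)/(\gamma\tau)\}$, then the existence of one certificate in the class yields minimax optimal regret. The Gibbs policy and one temporal-difference update per step provide all the exploration required.

Some limitations remain. The guarantees concern the on-policy algorithms given here, which differ from the published ones in the mirror step, the correction $c_k$ and the target search. The span bound excludes linear–quadratic problems on an unbounded state space. We do not know whether the rate in Theorem 9 can be attained in polynomial time.

## Appendix A. Consequences in Discrete Time

Take $\Delta=\tau=1$, so that $\lambda=\gamma$ and $Q^\theta=J^\theta+q^\theta=\gamma\log(\theta\cdot\phi)$. Consider an MDP with rewards in $[-1,1]$ whose optimality equation
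$$V^*+Q^*(x,a)=\mathbb E[\rho_k+J^*(X_{k+1})\mid X_k=x,a_k=a]$$
has a solution with $\operatorname{osc}Q^*\le B$. Here $J^*=\gamma\log\int e^{Q^*/\gamma}d\mu$ if $\gamma>0$, and $J^*=\max_aQ^*$ if $\gamma=0$.

**Corollary 11.**

(i) *Let $0<\gamma\le1$. Suppose some $\theta\in\mathbb R^d$ has $\operatorname{osc}Q^\theta\le B$ and $\sup|Q^\theta-Q^*|\le\zeta$. Then, with probability at least $1-\varepsilon$, the algorithm of Theorem 7 has*
$$\mathrm{Reg}_T(V^*)\le C(1+B)(\sqrt{DT}+D)+2\zeta T,\qquad D=d\big(2B/\gamma+\log(30T^2/\varepsilon)\big).$$
*It does not need to know $\zeta$.*

(ii) *Let $\gamma=0$ and let $\mathcal A$ be finite. Suppose $Q^*=\max_{i\le d}(\vartheta_i+\psi_i)$ for known features with $\operatorname{osc}\psi_i\le B$. Then, with probability at least $1-\varepsilon$, the algorithm of Theorem 9 has*
$$\mathrm{Reg}_T(V^*)=\tilde O\big((1+B)(d^{3/2}\sqrt T+d^3)\big).$$

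Neither bound depends on the number of states or actions, and nothing else is assumed about the transition kernel.

## Appendix B. Proofs of Statements

### Proof of Lemma 2

The first claim is the data processing inequality. For the second we follow the two-point reduction of Ordentlich and Polyanskiy (2022).

Fix the current state, and let $P_a$ be the law of the next state under action $a$. By Girsanov's theorem and uniqueness in law, changing $a$ to $a'$ is a change of measure with density $\exp(\int\eta\,dW-\frac12\int|\eta|^2dt)$. Its square root is a mean-one exponential martingale times $\exp(-\frac18\int|\eta|^2dt)$. Hellinger affinity increases under measurable maps, so
$$\int\sqrt{dP_a\,dP_{a'}}\ge e^{-K^2\Delta/2}.$$

Put $\kappa=1-e^{-K^2\Delta}\le K^2\Delta$. We claim that for every law $\pi$ on $\mathcal A$ and every bounded $f$ with $\pi Pf=0$,
$$\int(P_af)^2\,\pi(da)\le\kappa\,\pi P(f^2). \tag{6}$$

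Suppose first that $\pi$ has two atoms, of masses $\beta$ and $1-\beta$. Let $p,p'$ be the corresponding transition densities with respect to a dominating measure, and let $m=\beta p+(1-\beta)p'$. By Cauchy–Schwarz, the left side of (6) is at most $\int f^2m$ times
$$\beta(1-\beta)\int\frac{(p-p')^2}{m}=1-\int\frac{pp'}{m}\le1-\Big(\int\sqrt{pp'}\Big)^2\le\kappa .$$

In general, let $g(a)=P_af$. Then $\pi$ is a mixture of laws with at most two atoms, each giving $g$ mean zero. To see this, keep the points with $g=0$, and pair $a,a'$ with $g(a)>0>g(a')$ using weights proportional to $(g(a)-g(a'))\pi(da)\pi(da')$. Averaging proves (6).

By Cauchy–Schwarz and (6), $(\pi'Pf)^2\le\kappa\,\chi^2(\pi'\|\pi)\,\pi P(f^2)$. Taking the supremum over $f$ gives $\chi^2(\pi'P\|\pi P)\le\kappa\chi^2(\pi'\|\pi)$. The identity
$$\mathrm{KL}(p\|p')=\int_0^1\chi^2\big(p\,\|\,(1-t)p+tp'\big)\frac{dt}{t}$$
transfers this bound to relative entropy. ∎

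### Proof of Proposition 4

(i) Let $X(s)$ be the state at time $s$ after the start of step $k$. By Itô's formula and (2),
$$\mathbb E[\delta_k^{Z^*}\mid\mathcal H_k,a_k]=V^*\Delta+\int_0^\Delta\mathbb E\big[q^*(X(s),a_k)-q^*(X_k,a_k)\mid\mathcal H_k,a_k\big]ds .$$
The integrand is at least $-C\sqrt\Delta$.

(ii) Substitute $\mathbb E[\delta_k^Z\mid\mathcal H_k,a_k]$ for $V\Delta$ in the definition of regret, and telescope. ∎

### Proof of Theorem 5 and Corollary 6

Let $\pi,\pi^\circ$ be the policies of $Z,Z^\circ$ at $X_k$, and put $f=\log\big(u(X_{k+1})/u(X_k)\big)$. From the definitions,
$$\frac{Z^\circ}{Z}(X_k,a)=u(X_k)\frac{\pi^\circ(a)}{\pi(a)},\qquad \delta_k^Z=\delta_k^{Z^\circ}-\lambda f+\gamma\Delta\log\frac{\pi^\circ(a_k)}{\pi(a_k)} .$$
Hence the left side of (4) equals
$$u(X_k)\Big\{v_k(Z^\circ)\Delta-\lambda\,\mathbb E_k^{\pi^\circ}f+\gamma\Delta\,\mathrm{KL}(\pi^\circ\|\pi)\Big\}.$$
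By Definition 1, $\gamma\Delta\,\mathrm{KL}(\pi^\circ\|\pi)\ge\lambda\,\mathrm{KL}(\pi^\circ P_k\|\pi P_k)$. By the Donsker–Varadhan inequality,
$$\mathbb E_k^{\pi^\circ}f-\mathrm{KL}(\pi^\circ P_k\|\pi P_k)\le\log\mathbb E_k^\pi e^f\le\mathbb E_k^\pi e^f-1 .$$
This proves (4).

For the corollary, apply (4) with $Z^\circ=Z_i$ and sum over $i$. The ratios $Z_i/Z$ sum to one, and so do the ratios $\bar Z_i/\bar Z$. ∎

### A lemma on the target search

**Lemma 12.** *Fix $v^\circ\in[-G,G]$. Suppose the base learner has the following two properties.*

(a) *For every target $v\in[-G,G]$, one step changes its regret against $v$ by at most $3G$.*

(b) *Let $v\in[-G,v^\circ]$, $S\ge D$ and $\alpha=\sqrt{D/S}/(16G)$. After any history, with conditional probability at least $1-\varepsilon/(3T)$, it has $\mathrm{Reg}_t(v)\le20G\sqrt{DS}$ for all $t\le\min\{S,T\}$.*

*Then Algorithm 2 satisfies (5) with probability at least $1-\varepsilon$.*

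*Proof.* Put $S_j=4^jD$, $w_j=20G\,2^{-j}$ and $M_j=w_jS_j=20G\sqrt{DS_j}$. A block *fails* if it crosses its threshold, and *succeeds* if it runs its full length without doing so. Call a failure *false* if its target is at most $v^\circ$. At level $j=0$ the target is $-G$, so every failure there is false.

Before the first false failure, failures do not outnumber successes, and there are at most $T$ successes. A union bound over the first $\lfloor2T+1\rfloor\le3T$ blocks shows that, with probability at least $1-\varepsilon$, no failure is false. Work on this event.

The gap $g=U-v^\circ$ is then nonnegative and nonincreasing, and a failure at level $j$ lowers it by $w_j$. Since $v^\circ-v\le w_j-g$, the regret against $v^\circ$ in a block of level $j$ is at most:

- $2M_j-gS_j$ for a success;
- $M_j+3G\le2M_j$ for a failure;
- $2M_j$ for the last, unfinished block.

Pair each failure at level $j+1$ with the most recent success at level $j$. Such a pair costs at most $6M_j-gS_j$, where $g$ is the gap at the success. This bound is positive only if $g<6w_j$. Pairs of the same level follow one another in time, and each lowers $g$ by at least $w_j/2$. So at most 12 pairs per level have positive cost. At most one success per level is unpaired.

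A level with a success has $S_j\le T$, and the sum of $M_j$ over such levels is at most $40G\sqrt{DT}$. The last block has level $0$ or lies one level above such a level. The total regret is therefore at most $(74\cdot40+80)G\sqrt{DT}+40GD$. ∎

### Proof of Theorem 7

We verify the hypotheses of Lemma 12. Write $Z_k,J_k,\delta_k$ for the objects with parameter $\theta_k$. The regret in step $k$ is
$$v\Delta-\delta_k+J_k(X_{k+1})-J_k(X_k), \tag{7}$$
which gives (a). For (b), put $\varepsilon'=\varepsilon/(6T)$ and $\iota=2B/\lambda+\log(5T/\varepsilon')$. Then $d\iota\le D$ and $\alpha\le1/(16G)$.

**Step 1: stability.** Let $\|h\|_y^2=h\cdot\nabla^2\Lambda(y)h$. We use the following standard facts for $y$ in the interior of $\Theta^*$ (Nesterov and Nemirovskii, 1994, Sections 2.1–2.4).

- (B1) $\Lambda(ty)=\Lambda(y)-d\log t$, $\theta(y)\in\operatorname{int}\Theta$, and $\theta(y)\cdot y=d$.
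- (B2) $\|h\|_y\le\theta(y)\cdot h$ for all $h\in\Theta^*$.
- (B3) If $\|h\|_y\le1$, then $y+h\in\Theta^*$. If $\|h\|_y<1$, then $\nabla^2\Lambda(y+h)\preceq(1-\|h\|_y)^{-2}\nabla^2\Lambda(y)$.

For any $(x,a)$, the vector $h=\phi(x,a)/Z^{\theta(y)}(x,a)$ lies in $\Theta^*$. By (B2), $\|h\|_y\le1$. By (B3), $y-h\in\Theta^*$, that is,
$$Z^\theta\le(\theta\cdot y)\,Z^{\theta(y)}\qquad\text{for all }\theta\in\Theta. \tag{8}$$
If $h'$ is a second vector of this form, then (B3) gives $|h'\cdot\nabla^2\Lambda(y-th)h|\le(1-|t|)^{-2}$. Integrating in $t$, we get pointwise
$$\big|Z^{\theta(y-sh)}/Z^{\theta(y)}-1\big|\le2|s|\qquad\text{for }|s|\le1/4. \tag{9}$$
The derivative of $s\mapsto\Lambda(y-sh)$ is the ratio in (9) evaluated at $(x,a)$. Hence
$$\Lambda(y-sh)\le\Lambda(y)+s+s^2\qquad\text{for }|s|\le1/4. \tag{10}$$

We claim that $|e_k|\le4G$ for all $k$. We have $c_0=0$ and $|\delta_k-v\Delta|\le2G$. If $|e_k|\le4G$, then $\alpha|e_k|\le1/4$, and (8) and (9) give
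$$\theta\cdot y_{k+1}\ge\tfrac34\,\theta\cdot y_k\quad(\theta\in\Theta),\qquad |c_{k+1}|\le2\lambda\alpha|e_k|\le|e_k|/8 . \tag{11}$$
So $y_{k+1}$ is interior and $|e_{k+1}|\le4G$. This holds for every target in $[-G,G]$, so the algorithm is always well defined.

**Step 2: a pathwise bound.** Let $j_k=J_k(X_k)-J_{k-1}(X_k)=\lambda\log(1+c_k/\lambda)$. Summing (7) gives
$$\mathrm{Reg}_{n\Delta}(v)=-\sum_{k<n}e_k+\sum_{k<n}(c_k-j_k)+J_{n-1}(X_n)-J_0(X_0). \tag{12}$$
By (10),
$$-\sum_{k<n}e_k\le\frac{\Lambda(y_0)-\Lambda(y_n)}{\alpha}+\alpha\sum_{k<n}e_k^2 .$$
We have $c_0=j_0=0$. For $k\ge1$, (11) gives $|c_k|\le\lambda/2$ and therefore $c_k-j_k\le c_k^2/\lambda\le\alpha e_{k-1}^2/4$.

It remains to bound the boundary term in (12). Convexity, applied at the point $y\,d/(\theta_0\cdot y)$, and (B1) give
$$\Lambda(y)\ge\Lambda(y_0)-d\log(\theta_0\cdot y/d).$$
Fix $(x,a)$, and put $h=\phi(x,a)/Z_0(x,a)$ and $z(t)=\theta(y_n+th)\cdot h$. By (B2), $z'\ge-z^2$. Hence
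$$\Lambda(y_n)-\Lambda(y_n+h)=\int_0^1z(t)\,dt\ge\log(1+z(0)).$$
Since $\theta_0\cdot h=1$, the last two displays yield
$$\log\Big(1+\frac{Z_n}{Z_0}(x,a)\Big)\le A:=\Lambda(y_n)-\Lambda(y_0)+d\log\frac{\theta_0\cdot y_n+1}{d}.$$
Thus $A>0$ and $J_n\le J_0+\lambda A\le J_0+A/\alpha$ everywhere. Also $J_{n-1}\le J_n+\lambda\log2$ by (9), and $\operatorname{osc}J_0\le G$. So the boundary term is at most $A/\alpha+2G$.

By (11) and the triangle inequality in $\ell^2$, $\sum_{k<n} e_k^2\le(8/7)^2\sum_{k<n}(\delta_k-v\Delta)^2$. When we substitute all these bounds into (12), the barrier values cancel:
$$\mathrm{Reg}_{n\Delta}(v)\le\frac d\alpha\log\frac{\theta_0\cdot y_n+1}{d}+2\alpha\sum_{k<n}(\delta_k-v\Delta)^2+2G. \tag{13}$$

**Step 3: the certificate bounds $y_n$.** For nonzero $\theta\in\Theta$, define
$$u_k^\theta=\bar Z^\theta/\bar Z_k,\qquad N_k^\theta=\theta\cdot y_k-\alpha\lambda\,u_{k-1}^\theta(X_k).$$
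By (8), $u_k^\theta\le\theta\cdot y_k$. Together with (11) and $\alpha\lambda\le1/16$, this gives
$$\tfrac12\,\theta\cdot y_k\le N_k^\theta\le\theta\cdot y_k .$$
The variable $c_k$ is known before $a_k$ is drawn. Hence
$$\mathbb E\Big[\frac{Z^\theta}{Z_k}(X_k,a_k)\,c_k\,\Big|\,\mathcal H_k\Big]=u^\theta_k(X_k)\,c_k=\lambda\big(u_{k-1}^\theta-u_k^\theta\big)(X_k).$$
Combining this with Theorem 5 and the update rule gives
$$\mathbb E[N_{k+1}^\theta\mid\mathcal H_k]\le N_k^\theta+\alpha\Delta\,\big(v-v_k(Z^\theta)\big)\,u_k^\theta(X_k). \tag{14}$$
In particular, $N^{\theta^\circ}$ is a positive supermartingale.

Rescaling does not affect certificates, so we may assume $\theta^\circ\cdot y_0=d=\theta_0\cdot y_0$. Then $J^{\theta^\circ}(X_0)=J_0(X_0)$. The span bound implies
$$u_k^{\theta_0}\le e^{2B/\lambda}u_k^{\theta^\circ}\le2e^{2B/\lambda}N_k^{\theta^\circ}.$$
By Assumption 1(3), $v-v_k(Z_0)\le2G$. It follows from (14) that
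$$N_k^{\theta_0}+e^{2B/\lambda}(T-k\Delta)\,N_k^{\theta^\circ},\qquad k\Delta\le T,$$
is a positive supermartingale with initial value at most $d(1+Te^{2B/\lambda})$. By Ville's inequality, with probability at least $1-\varepsilon'$,
$$\frac{\theta_0\cdot y_n+1}{d}\le\frac{5Te^{2B/\lambda}}{\varepsilon'}=e^\iota\qquad\text{for all }n\Delta\le T.$$

**Step 4: conclusion.** The variables $\xi_k=(\delta_k-v\Delta)^2/(4G^2)$ lie in $[0,1]$ and have conditional mean at most $\Delta$. Thus $\mathbb E[e^{\xi_k}\mid\mathcal H_k]\le e^{2\Delta}$. With probability at least $1-\varepsilon'$, their sum up to time $S$ is at most $2S+\iota\le3S$.

On the intersection of the two events, which has probability at least $1-\varepsilon/(3T)$, (13) gives
$$\mathrm{Reg}_t(v)\le D/\alpha+24\alpha G^2S+2G\le20G\sqrt{DS}$$
for all $t\le\min\{S,T\}$. This is (b). ∎

### Proof of Theorem 8

Scaling the rewards and $\gamma,B,G$ together, we may assume $G=4$ and $B\le1$. Put
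$$m=\lfloor B/(3\lambda)\rfloor,\qquad p=\lfloor(d-1)/2\rfloor,\qquad n=pm\ge dB/(24\lambda).$$
We use $n$ phases of length $H=\Delta\lfloor T/(n\Delta)\rfloor$. Define $\eta$ and $\kappa$ by
$$\eta=\lambda\tau\kappa^2=\eta_0H^{-1/2},$$
where $\eta_0$ is a small absolute constant chosen below. The symbols $O$ and $o$ refer to $T\to\infty$ with all other parameters fixed, uniformly over states and learners. Note that $1/H=O(\kappa^4)$.

**Step 1: the environments.** For $\omega\in\{\pm1\}^{p\times m}$, let $\xi_g=\sum_{l\le m}\omega_{g,l}4^{-l}$. A state consists of a position $x\in\mathbb R$, a clock $s\in[0,H)$ and a label $(g,l,w)$. Here $g\le p$, $l\le m$, and $w$ is any sum of the form $\sum_{j<l}\pm4^{-j}$.

The position follows $dx=a\,dt+K^{-1}dW$, and $\mu$ is uniform on $\{\pm1\}$. The system starts at $x=s=0$ with label $(1,1,0)$. When the clock reaches $H$, it returns to $0$. The pair $(g,l)$ then advances lexicographically, and $w$ is set to $\sum_{j<l}\omega_{g,j}4^{-j}$ for the new pair. After the last phase the label becomes absorbing.

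Put $z=4^l(\xi_g-w)$ and $\chi(s)=4s(H-s)/H^2$. Define
$$\bar Z^\omega=1+\chi(s)\,(z^2+z\sin\kappa x),\qquad Z^\omega=\bar Z^\omega+a\tau\,\partial_x\bar Z^\omega ,$$
with $Z^\omega=1$ at the absorbing label. This function is linear in $\theta^\omega=(1,(\xi_g,\xi_g^2)_{g\le p})$, with features that do not depend on $\omega$. Let $\Theta$ be the cone generated by the $\theta^\omega$, inside its span.

At every label $|z|\le\frac23 4^m$. Hence $\frac34\le\bar Z^\omega\le\frac34 16^m$ and $\operatorname{osc}J^\omega\le3\lambda m\le B$. At the labels actually visited, $|z-\omega_{g,l}|\le1/3$. Also $J^\omega=0$ at all phase boundaries.

The mean action under $\pi^\omega$ is
$$\bar a^\omega=\tau\kappa\chi z\cos(\kappa x)/\bar Z^\omega=\partial_xJ^\omega/\gamma .$$
Since $\bar Z^\omega\ge\chi|z|$, we have $|\bar a^\omega|\le\tau\kappa$. So $Z^\omega>0$ for large $T$.

Let the reward $\rho_k$ take the values $\pm\sqrt\Delta$, conditionally independently of the next state, with mean $r^\omega\Delta$, where
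$$r^\omega=q^\omega-\Delta^{-1}\mathbb E[J^\omega(X_{k+1})-J^\omega(X_k)\mid X_k,a_k].$$
Then $Z^\omega$ solves the soft Bellman equation with $V=0$.

Put $\tau_0=\Delta+K^{-2}\in[\tau,2\tau]$. The increment of $x$ has mean $a\Delta$ and second moment $\tau_0\Delta$. Expand this increment and $q^\omega=\gamma\log(1+a\bar a^\omega)$ by Taylor's formula. The terms $a\,\partial_xJ^\omega$ cancel. With $f=\log(1+\chi(z^2+z\sin y))$ and $y=\kappa x$, we obtain
$$r^\omega=-\frac\eta2\Big(f_y^2+\frac{\tau_0}{\tau}f_{yy}\Big)+o(\eta). \tag{15}$$
In particular, the reward law is well defined for large $T$.

For nonzero $\theta\in\Theta$, the increments of $J^\theta$ and the values of $q^\theta$ lie between the extremes attained by the generators. Thus $\operatorname{osc}J^\theta\le B$ and $q^\theta=O(\kappa)$, and the one-step increments of $J^\theta$ are at most $1$ in size and $O(\kappa)$ in $L^2$. Assumption 1 therefore holds with $G=4$ for large $T$. Actions affect only $x$, so Lemma 2 shows that $\tau$ is a time scale.

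**Step 2: one bit is hard to learn in time.** Let $\omega,\omega'$ differ only at $(g,l)$. Through the end of phase $(g,l)$, the two environments have the same dynamics. Their values of $z$ differ by $2\cdot4^{j-l}$ in phase $(g,j)$, $j\le l$, and agree in all earlier groups.

The bracket in (15) is Lipschitz in $z\in[-\frac43,\frac43]$ with an absolute constant. For large $T$, the relative entropy between the two reward laws is at most $2\Delta(r^\omega-r^{\omega'})^2$. By the chain rule, the histories through the last step of this phase, excluding the next label, have relative entropy at most
$$C\eta^2H\sum_{j\le l}16^{j-l}+o(1)\le2C\eta_0^2+o(1),$$
with $C$ absolute. Choose $\eta_0$ so that, by Pinsker's inequality, their total variation distance is at most $1/2$ for large $T$.

**Step 3: not knowing the bit is costly.** Let $\bar a_k$ be the mean of $\pi_k$. Let $R^\omega$ be the sum of $\gamma\Delta\,\mathrm{KL}(\pi_k\|\pi^\omega(\cdot|X_k))$ over phase $(g,l)$. By Pinsker's inequality, each relative entropy is at least $(\bar a_k-\bar a^\omega)^2/2$.

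In the middle half of the phase, $\bar a^\omega$ and $\bar a^{\omega'}$ have opposite signs, and each has size at least $\tau\kappa|\cos\kappa x_k|/9$. One of them has sign opposite to $\bar a_k$. So on every path,
$$R^\omega+R^{\omega'}\ge\frac{\gamma}{162}\,\Sigma,\qquad \Sigma=\Delta\sum_{\text{middle half}}\big(\bar a_k^2+\tau^2\kappa^2\cos^2\kappa x_k\big).$$

To bound $\Sigma$ from below, put $F_k=\cos^2\kappa x_k$. Taylor's formula gives
$$\begin{aligned}\tau\,\mathbb E[F_{k+1}-F_k\mid\mathcal H_k]&=\Delta\big[-\tau\kappa\,\bar a_k\sin2\kappa x_k+\tau\tau_0\kappa^2(1-2F_k)\big]+O(\kappa^3)\\&\ge\Delta\big[\tau^2\kappa^2-5(\bar a_k^2+\tau^2\kappa^2F_k)\big]-O(\kappa^3).\end{aligned}$$
Sum over the middle half. The increments of $F$ sum to at most $1$, their martingale part has variance $O(\kappa^2H)$, and $\kappa^2H\to\infty$. By Chebyshev's inequality, $\Sigma\ge\tau^2\kappa^2H/11$ with probability $1-o(1)$.

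Now integrate against the minimum of the two laws in Step 2, which has mass at least $1/2$. Since $\gamma\tau^2\kappa^2=\eta$,
$$\mathbb E_\omega R^\omega+\mathbb E_{\omega'}R^{\omega'}\ge\big(\tfrac12-o(1)\big)\frac{\eta H}{1782}\ge c_1\sqrt H$$
for an absolute $c_1>0$. Average over $\omega$, sum over the phases and apply (3), whose boundary term is zero. The average regret is at least
$$\tfrac12c_1n\sqrt H=\tfrac12c_1(1-o(1))\sqrt{nT}.$$
Since $n\ge dB/(24\lambda)$, the theorem follows. ∎

### Proof of Theorem 9

We again apply Lemma 12. Property (a) follows as in (7).

The function $F$ in Algorithm 3 is convex, piecewise linear and bounded below, so it has a minimizer. Its one-sided derivative in the direction that lowers $\vartheta_i$ equals the fraction of $\mathcal S'$ in the $i$th sector, minus $1/d$. At a minimizer, every sector therefore contains at least a fraction $1/d$ of $\mathcal S'$. Consequently, at most $R$ rounds are started while $\vartheta^\circ\in\mathcal S'$.

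Let $v\le v^\circ$. Suppose that $\vartheta^\circ$ lies in the $i$th sector in some round, and put $c=\vartheta_i^\circ-\vartheta_i$. Then $J^{\vartheta^\circ}\le J^\vartheta+c$ everywhere. Wherever $i$ is active for $\vartheta$, equality holds and $i$ is also active for $\vartheta^\circ$. So at each step that updates $Y_i$,
$$\delta_k^{\vartheta,i}\ge\delta_k^{\vartheta^\circ,i}.$$
Thus $\xi=\delta_k^{\vartheta,i}-v\Delta$ has nonnegative conditional mean. It also satisfies $|\alpha\xi|\le1$ and has conditional second moment at most $4G^2\Delta$. Hence $\mathbb E[e^{-\alpha\xi}\mid\mathcal H_k]\le e^{4\alpha^2G^2\Delta}$, and $e^{-\alpha Y_i}$ is a supermartingale during the round.

By Ville's inequality, this sector is deleted with probability at most $e^{-\iota}$. A union bound over $d$ sectors and $R$ rounds shows that $\vartheta^\circ$ survives with probability at least $1-\varepsilon/(3T)$.

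Within a round, $J^\vartheta$ telescopes, and only the last step can take a $Y_i$ below its threshold, by at most $2G$. The regret during the first $t$ time units of a round is therefore at most
$$-\sum_iY_i+4\alpha G^2t+B\le d\iota/\alpha+3G+4\alpha G^2t .$$
Summing over at most $R$ rounds gives
$$D/\alpha+3GR+4\alpha G^2S\le20G\sqrt{DS},$$
which is (b). ∎

### Proof of Corollaries 10 and 11

We first describe a rounding. With $0\le J_i\le B$, shift $\vartheta$ so that $\max_i\vartheta_i=0$. Raise all coordinates below $-2B$ to $-2B$, and round up to obtain $\vartheta'\in\mathcal S_\zeta$. The raised coordinates are never active for $\vartheta'$. Hence $J^{\vartheta'}\ge J^\vartheta$, and every $i$ active for $\vartheta'$ at $x$ satisfies
$$\vartheta_i+J_i(x)\ge J^{\vartheta'}(x)-\zeta. \tag{16}$$

*Corollary 10.* The functions $J^\vartheta$ are uniformly Lipschitz, so Assumption 2 holds with $G$ independent of $\Delta$. If $i$ is active for $\vartheta'$ at $X_k$, then
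$$\delta_k^{\vartheta',i}\ge\rho_k+J_i(X_{k+1})-J_i(X_k)-q_i(X_k,a_k)\Delta .$$
The function $\mathcal L^aJ_i+r$ is Lipschitz in $x$. By Itô's formula, (16) and the hypothesis, $\vartheta'$ certifies $v-C'\sqrt\Delta$.

Enlarge $G$ so that it exceeds $C'+\max_i\sup|\mathcal L^aJ_i+r-q_i|$. Then $v\le G$, and $\vartheta'$ also certifies $-G$. Apply Theorem 9 with $v^\circ=\max\{v-C'\sqrt\Delta,-G\}$.

*Corollary 11(i).* The positive functions $Z$ in the span of the features with $\operatorname{osc}(\gamma\log Z)\le B$, together with $0$, form a closed, convex, pointed cone. Restricted to its span, it satisfies Assumption 1 with $G=1+B$, because
$$\delta_k^\theta=\rho_k+J^\theta(X_{k+1})-Q^\theta(X_k,a_k).$$
If $|Q^\theta-Q^*|\le\zeta$, then $|J^\theta-J^*|\le\zeta$. So $Z^\theta$ certifies $\max\{V^*-2\zeta,-G\}$, and Theorem 7 applies.

*Corollary 11(ii).* Let $J_i=\max_a\psi_i$, and let $\pi_i$ be greedy for $\psi_i$. Adding constants to $Q^*$ and the $\psi_i$, we may adopt the normalization above. Then $J^*=J^\vartheta$, and Assumption 2 holds with $G=1+B$. If $i$ is active for $\vartheta'$ at $x$ and $a$ is its greedy action, then by (16),
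$$\mathbb E[\rho_k+J^{\vartheta'}(X_{k+1})\mid x,a]\ge V^*+Q^*(x,a)\ge V^*+\vartheta_i+J_i(x)\ge V^*-\zeta+J^{\vartheta'}(x).$$
So $\vartheta'$ certifies $V^*-\zeta$. Take $\zeta=B/T$ and apply Theorem 9. ∎

## References

J. Abernethy, E. Hazan and A. Rakhlin (2008). Competing in the dark: An efficient algorithm for bandit linear optimization. *COLT*.

J. Blanchet, L. Hao and R. Xu (2026). Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.

X. Chen, Y. Li and M. Yannakakis (2024). Computing a fixed point of contraction maps in polynomial queries. *STOC*.

S. Dong, B. Van Roy and Z. Zhou (2019). Provably efficient reinforcement learning with aggregated states. arXiv:1912.06366.

S. Du, S. Kakade, J. Lee, S. Lovett, G. Mahajan, W. Sun and R. Wang (2021). Bilinear classes: A structural framework for provable generalization in RL. *ICML*.

P. Dupuis and H. Wang (2007). Subsolutions of an Isaacs equation and efficient schemes for importance sampling. *Mathematics of Operations Research* 32.

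W. Fleming and W. McEneaney (2000). A max-plus-based algorithm for a Hamilton–Jacobi–Bellman equation of nonlinear filtering. *SIAM Journal on Control and Optimization* 38.

R. Hildebrand (2014). Canonical barriers on convex cones. *Mathematics of Operations Research* 39.

Y. Jia and X. Y. Zhou (2023). q-Learning in continuous time. *Journal of Machine Learning Research* 24(161). With erratum, arXiv:2207.00713.

D. Kane, S. Liu, S. Lovett and G. Mahajan (2022). Computational-statistical gap in reinforcement learning. *COLT*.

H. Kappen (2005). Linear theory for control of nonlinear stochastic systems. *Physical Review Letters* 95.

J. Ma, G. Wang, J. Zhang and X. Y. Zhou (2026). Learning to solve stochastic controls with unknown drifts and running rewards: Theory, algorithms and convergence. arXiv:2609.14972.

W. Mou (2026). Continuous-time reinforcement learning: Ellipticity enables model-free value function approximation. arXiv:2602.06930.

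Y. Nesterov and A. Nemirovskii (1994). *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM.

B. O'Donoghue (2021). Variational Bayesian reinforcement learning with regret bounds. *NeurIPS*.

O. Ordentlich and Y. Polyanskiy (2022). Strong data processing constant is achieved by binary inputs. *IEEE Transactions on Information Theory* 68.

W. Tang and X. Y. Zhou (2024). Regret of exploratory policy improvement and q-learning. arXiv:2411.01302.

E. Todorov (2009). Efficient computation of optimal actions. *Proceedings of the National Academy of Sciences* 106.

H. Wang, T. Zariphopoulou and X. Y. Zhou (2020). Reinforcement learning in continuous time and space: A stochastic control approach. *Journal of Machine Learning Research* 21.

G. Weisz, P. Amortila and C. Szepesvári (2021). Exponential lower bounds for planning in MDPs with linearly-realizable optimal action-value functions. *ALT*.

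Z. Wen and B. Van Roy (2017). Efficient reinforcement learning in deterministic systems with value function generalization. *Mathematics of Operations Research* 42.

H. Zhao, C. Ye, W. Xiong, Q. Gu and T. Zhang (2025). Logarithmic regret for online KL-regularized reinforcement learning. arXiv:2502.07460.

Y. Zhu (2026). PhiBE-Q-learning: Bridging off-policy reinforcement learning and continuous-time control. arXiv:2606.21925.
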